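\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Real}{{\mathbb R}}
\newcommand{\brho}{\bar{\rho}}
\newcommand{\btau}{\bar{\tau}}

\title{On the First Penalty and the Logarithmic Factor\\ in the Complexity of ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the standard ADMM for minimizing $\phi+g$, where $\phi$ is convex and $1/\gamma$ smooth and $g$ is $\lambda$ strongly convex. The method starts at a point $w^0$ within distance $R$ of the solution, with multiplier $-\nabla\phi(w^0)$. Let $\kappa=1/(\lambda\gamma)$. Accelerated gradient methods reach error $\lambda R^2$ in $O(\sqrt\kappa)$ iterations. We show that ADMM with the best constant penalty needs $(\frac12+o(1))\sqrt\kappa\ln\kappa$ iterations in the worst case, however the output is formed from the iterates. A small \emph{first} penalty is already enough to force a logarithmic loss. If $\kappa^{-1/2}\le\gamma\rho_1=o(1)$, then $(\frac12-o(1))\sqrt\kappa\ln(1/(\gamma\rho_1))$ iterations are necessary under every adaptive choice of the later penalties, and a decreasing schedule needs asymptotically at most twice as many. It follows that the logarithm in the bound of Tang and Zhang for regularized ADMM with a constant penalty cannot be removed. The hard problems have dimension proportional to the number of iterations.
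\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}
\min_{w,v}\ [\phi(w)+g(v)]\qquad\text{subject to}\quad w-v=0, \label{eq:problem}
\end{equation}
where $\phi$ is convex and $1/\gamma$ smooth, and $g$ is closed, proper and $\lambda$ strongly convex with $\lambda\ge0$. We write $P=\phi+g$, and $\kappa=1/(\lambda\gamma)$ when $\lambda>0$. Algorithm~\ref{algo:admm} is the standard Alternating Direction Method of Multipliers (ADMM) for \eqref{eq:problem}, with a penalty $\rho_t$ that may change over time. It is Algorithm~1 of Tang and Zhang \cite{TZ} with identity constraint matrices and no preconditioning.

\begin{algorithm}
\begin{algorithmic}[1]
\STATE Given $w^0$, set $\alpha^0=-\nabla\phi(w^0)$
\FOR{$t=1,\ldots,T$}
\STATE Choose $\rho_t>0$;
\STATE $v^t=\arg\min_v\,[g(v)-(\alpha^{t-1})^\top v+\frac{\rho_t}{2}\|w^{t-1}-v\|^2]$;
\STATE $w^t=\arg\min_w\,[\phi(w)+(\alpha^{t-1})^\top w+\frac{\rho_t}{2}\|w-v^t\|^2]$;
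\STATE $\alpha^t=\alpha^{t-1}+\rho_t(w^t-v^t)$;
\ENDFOR
\end{algorithmic}
\caption{Standard ADMM with variable penalties}
\label{algo:admm}
\end{algorithm}

Tang and Zhang proved that the constant penalty $\rho=\sqrt{\lambda/\gamma}$ reduces the duality gap at the accelerated rate $1/(1+\Theta(\kappa^{-1/2}))$. They inferred that, in theory, standard ADMM has no need of Nesterov's acceleration. For merely convex $g$ they proposed adding a quadratic of weight $\epsilon$, which leads to an iteration count of order $\ln(1/(\gamma\epsilon))/\sqrt{\gamma\epsilon}$.

These guarantees fall short of accelerated gradient methods by a logarithm. Suppose that a minimizer $v_*$ lies within distance $R$ of $w^0$. Then FISTA has error at most $2R^2/(\gamma(T+1)^2)$ \cite{BT}, so it reaches error $\lambda R^2$ after about $\sqrt{2\kappa}$ iterations. The bound for ADMM takes $\Theta(\sqrt\kappa\ln\kappa)$ iterations to get there. One may hope to close this gap by a better proof, a better average of the iterates, or an adaptive rule that corrects the penalty during the run.

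We show that none of these works once the first penalty is small. Our main theorem states that if $\rho_1\le\brho$ and $\max\{\sqrt{\lambda\gamma},1/T\}\le\gamma\brho\le1/4$, then the worst case error after $T$ iterations is at least a constant times
\begin{equation}
\frac{1}{(\gamma\brho)^2}\cdot\frac{R^2}{\gamma T^2}\,e^{-4T\sqrt{\lambda\gamma}} . \label{eq:intro}
\end{equation}
No condition is placed on $\rho_2,\ldots,\rho_T$, and the output may be any function of the iterates. Thus the first step in effect multiplies the initial distance by $1/(\gamma\brho)$, and no later choice of penalties undoes this.

Together with a companion bound for constant penalties and an upper bound, this gives the following worst case iteration counts for error $\lambda R^2$.
\begin{center}
\begin{tabular}{lll}
restriction on the penalties & necessary & sufficient\\ \hline
constant & $(\frac12-o(1))\sqrt\kappa\ln\kappa$ & $(\frac12+o(1))\sqrt\kappa\ln\kappa$\\[2pt]
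$\rho_1\le\brho$, where $\gamma\brho\ge\kappa^{-1/2}$ & $(\frac12-o(1))\sqrt\kappa\ln\frac1{\gamma\brho}$ & $(1+o(1))\sqrt\kappa\ln\frac1{\gamma\brho}$\\[2pt]
in a preset interval $[\rho_-,K\rho_-]$ & $(\frac12-o(1))\sqrt\kappa\ln\frac{\sqrt\kappa}{K}$ & $(1+o(1))\sqrt\kappa\ln\frac{\sqrt\kappa}{K}$
\end{tabular}
\end{center}
In each row $o(1)$ refers to the limit in which the logarithm tends to infinity, and the constant penalty or the interval is chosen optimally. To match FISTA, ADMM must therefore start with a penalty of order at least $1/\gamma$. This is $\sqrt\kappa$ times the penalty recommended by the linear rate analysis.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:main} states the results. Section~\ref{sec:example} shows the mechanism in two dimensions, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Related Work on Rates and Lower Bounds}
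\label{sec:related}

\subsection{Results for a Constant Penalty}

Linear rates for ADMM under smoothness and strong convexity appear in \cite{DY,TZ,Nish,Gis}. The last three papers also give quadratic examples on which their rates are matched or nearly matched. An optimized rate for a modified Peaceman--Rachford method was obtained in \cite{BR}. These results concern the contraction factor, relative to an initial primal-dual distance that depends on the penalty. Our question concerns the size of that distance in terms of $R$, and whether ADMM has to pay for it.

In the sublinear setting, exact bounds for the last iterate are known for limited ranges of the penalty \cite{ZAK,LH}. The range in \cite{LH} corresponds to penalties of order $1/\gamma$ or larger. A lower bound on the KKT residual of the last and the averaged iterate is proved in \cite{CSYZZ}. These results fix both the penalty and the output rule.

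\subsection{Results for Variable Parameters}

Rules that adapt the penalty go back at least to \cite{HYW}; see also \cite{Boyd}. Varying the parameters gives $O(1/T^2)$ rates for primal-dual methods \cite{CP} and for ADMM \cite{Xu} when one term is strongly convex. Our upper bound uses the dual counterpart of such a schedule, together with the one-step inequality of \cite{TZ}. We include it for comparison and do not regard its technique as new. The logarithm lost by a fixed regularization weight is discussed in \cite{AH}, where it is removed by decreasing the weight.

Our construction uses the chain quadratic of Nesterov \cite{Nes}. Dividing its links between two functions, so that proximal steps stay local, is an idea of Woodworth and Srebro \cite{WS}. Their oracle bounds also apply to accelerated methods, so they cannot separate ADMM from FISTA. Lower bounds for restricted classes of methods are closer in purpose. These include \cite{AS} for stationary methods and \cite{MC} for step size schedules of gradient descent, where the hard instance is tailored to the long steps. We know of no earlier lower bound that exhibits the logarithmic loss of ADMM for arbitrary outputs or for adaptive penalties.

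\section{Main Results}
\label{sec:main}

\subsection{Notations}

All norms are Euclidean. An \emph{instance} with parameters $(\gamma,\lambda,R)$ consists of $\phi$ and $g$ as in \eqref{eq:problem}, and a point $w^0$ within distance $R$ of a minimizer $v_*$ of $P$. The \emph{error} of a point $\hat v$ is $P(\hat v)-P(v_*)$. The dual objective is $D(\alpha)=-\phi^*(-\alpha)-g^*(\alpha)$. The duality gap $P(\hat v)-D(\alpha)$ is at least the error, so all lower bounds below also hold for the gap.

An \emph{ADMM scheme} runs Algorithm~\ref{algo:admm} with the following freedom.
\begin{itemize}
\item It knows $\gamma,\lambda,R,T,\phi$ and $w^0$. It observes the iterates and the values $g(v^t)$.
\item After iteration $t$ it may \emph{restart}, replacing $(w^t,\alpha^t)$ by a convex combination of the pairs $(w^s,\alpha^s)$ with $1\le s\le t$.
\item The penalties, the restarts and the final output $\hat v$ are arbitrary functions of what it has observed. They may be randomized, in which case error means expected error.
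\end{itemize}
Averaging and offline extrapolation are particular output rules. Only the initial pair is excluded from restarts. This exclusion is necessary, since otherwise the scheme could discard its run and start again with another first penalty.

A \emph{regularized scheme} of weight $\lambda$ is given an instance with parameters $(\gamma,0,R)$. It runs an ADMM scheme with $g+\frac\lambda2\|\cdot-w^0\|^2$ in place of $g$, and its error is measured on the original problem.

The lower bounds also hold for the common initialization $w^0=\alpha^0=0$. To see this, translate the origin, subtract the linear function $\nabla\phi(w^0)^\top(\cdot)$ from $\phi$, and add it to $g$. This leaves $P$ unchanged and only shifts the iterates.

\subsection{Lower Bound for Arbitrary Later Penalties}

\begin{theorem}
\label{thm:first}
Let $\gamma,R>0$, $\lambda\ge0$ and $T\ge1$, and assume that
$\max\{\sqrt{\lambda\gamma},1/T\}\le\gamma\brho\le1/4$. Define
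\[
\epsilon_T=\frac{1}{20000\,(\gamma\brho)^2}\cdot\frac{R^2}{\gamma T^2}\,e^{-4T\sqrt{\lambda\gamma}} .
\]
\begin{enumerate}
\item[(a)] There are two instances with parameters $(\gamma,\lambda,R)$ such that every ADMM scheme with $\rho_1\le\brho$ has error at least $\epsilon_T$ on one of them after $T$ iterations.
\item[(b)] There are two instances with parameters $(\gamma,0,R)$ on which the same statement holds for every regularized scheme of weight $\lambda$ with $\rho_1\le\brho$.
\end{enumerate}
In both parts the dimension is $O(T)$ and $\phi$ is quadratic.
\end{theorem}

The two instances differ only in the sign of one coordinate of the solution. The proof shows that no penalty sequence with $\rho_1\le\brho$ reveals this sign within $T$ iterations.

Penalties that remain large are slow for a more familiar reason.

\begin{lemma}
\label{lem:large}
Let $\rho_->0$ and $\lambda\ge0$, and consider schemes with $\rho_t\ge\rho_-$ for all $t$. After $T$ iterations, the worst case error of such an ADMM scheme is at least $R^2(\rho_-/(8T)-\lambda/2)$. The worst case error of such a regularized scheme of weight $\lambda$ is at least $(R^2/8)\max\{\rho_-/T,\lambda\}$.
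\end{lemma}

\subsection{Lower Bound for a Constant Penalty}

For a constant penalty the exponent in Theorem~\ref{thm:first} can be halved, which makes it exact.

\begin{theorem}
\label{thm:const}
Let $\lambda>0$ and $\sqrt\kappa\le T\le\kappa/64$, and put $M=T/\sqrt\kappa$. For every $\rho>0$ there are two instances with parameters $(\gamma,\lambda,R)$ such that every ADMM scheme with $\rho_t\equiv\rho$ has error at least
\[
\min\left\{\frac32\lambda R^2,\ \frac{R^2}{\gamma}\cdot\frac{e^{-2M}}{2\cdot10^7M^4}\right\}
\]
on one of them after $T$ iterations.
\end{theorem}

\subsection{Upper Bound}

\begin{theorem}
\label{thm:upper}
Let $1\le\tau_1\le\btau$ and $\theta=\min\{1/\btau,\lambda\gamma\btau\}$. Run Algorithm~\ref{algo:admm}, without restarts, with
\[
\rho_t=\frac{1}{\gamma\tau_t},\qquad \tau_t=\min\Big\{\tau_1+\frac{t-1}{2},\ \btau\Big\},
\]
for $T=\lceil2\btau\rceil+n+\lceil3\btau\rceil$ iterations, where $n\ge0$. Let $(\bar v,\bar\alpha)$ be the mean of the last $\lceil3\btau\rceil$ pairs $(v^t,\alpha^t)$. Then on every instance with parameters $(\gamma,\lambda,R)$,
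\[
P(\bar v)-P(v_*)\le\frac{(1+\tau_1^2)R^2}{\gamma\btau^2}\,(1+2\theta)^{1-n} .
\]
If $\lambda>0$ and $\btau=\sqrt\kappa$, the duality gap $P(\bar v)-D(\bar\alpha)$ satisfies the same bound.
\end{theorem}

For $\lambda=0$, take $\btau=(T-2)/5$ and compare with Theorem~\ref{thm:first}. When $5/(T-2)\le\gamma\rho_1\le1/4$, the best worst case error that can follow a first penalty $\rho_1$ is
\[
\Theta\left(\frac{1}{(\gamma\rho_1)^2}\cdot\frac{R^2}{\gamma T^2}\right).
\]

\subsection{Iteration Complexity}

A lower bound for $T$ iterations also holds for fewer iterations, because the output may ignore the last ones. The following corollaries give the table in the introduction.

\begin{corollary}
\label{cor:first}
Let $0<\epsilon\le\lambda R^2$ and $\kappa^{-1/2}\le\gamma\brho\le1/4$, and put
\[
\Lambda=\ln\frac{1}{\gamma\brho}+\frac12\ln\frac{\lambda R^2}{\epsilon}.
\]
If $\sqrt\kappa\le T\le\sqrt\kappa\,(\Lambda/2-\ln\Lambda-4)$, then no ADMM scheme with $\rho_1\le\brho$ guarantees error $\epsilon$ after $T$ iterations. The schedule of Theorem~\ref{thm:upper} with $\rho_1=\brho$ and $\btau=\sqrt\kappa$ guarantees duality gap $\epsilon$ within $(\sqrt\kappa+2)(\Lambda+6)$ iterations.
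\end{corollary}

\begin{corollary}
\label{cor:const}
Let $T_\kappa$ be the least number of iterations after which some ADMM scheme with a preset constant penalty guarantees error $\lambda R^2$. As $\kappa\to\infty$,
\[
\ln\kappa-4\ln\ln\kappa-O(1)\ \le\ \frac{2T_\kappa}{\sqrt\kappa}\ \le\ \ln\kappa+O(1).
\]
\end{corollary}

The contraction factor $1/(1+\kappa^{-1/2})$ of \cite{TZ} leads to $(1+o(1))\sqrt\kappa\ln\kappa$ iterations. So that count can be improved by a factor of two, and for a constant penalty by no more.

\begin{corollary}
\label{cor:range}
Let $1\le K\le\sqrt\kappa/4$ and $\Lambda=\ln(\sqrt\kappa/K)$. If $\sqrt\kappa\le T\le\sqrt\kappa\,(\Lambda/2-\ln\Lambda-4)$, then no ADMM scheme with penalties in a preset interval $[\rho_-,K\rho_-]$ guarantees error $\lambda R^2$ after $T$ iterations. With $\rho_-=\sqrt{\lambda/\gamma}$, duality gap $\lambda R^2$ can be guaranteed within $(\sqrt\kappa+2)(\Lambda+6)$ iterations.
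\end{corollary}

\begin{corollary}
\label{cor:reg}
Let $\kappa_\epsilon=R^2/(\gamma\epsilon)$ and $K\ge1$, and suppose that $\Lambda=\ln(\sqrt{\kappa_\epsilon}/K)$ exceeds a sufficiently large absolute constant. Consider a regularized scheme with any preset weight $\lambda\ge0$ and with penalties in any preset interval $[\rho_-,K\rho_-]$. It needs more than $\Lambda\sqrt{\kappa_\epsilon}/6$ iterations to guarantee error $\epsilon$.
\end{corollary}

With $K=1$, this shows that the order $\ln(1/(\gamma\epsilon))/\sqrt{\gamma\epsilon}$ stated in \cite{TZ} cannot be improved by any choice of weight, constant penalty and output. The logarithm remains even if the penalty adapts freely within a factor $\kappa_\epsilon^{1/2-\delta}$, for fixed $\delta>0$.

\section{A Two-Dimensional Illustration}
\label{sec:example}

Let $\gamma=1$ and $v=(p,y)$. Take $\phi(v)=y^2/2$, and let $g(v)=\frac\lambda2\|v\|^2$ on the half-plane $p+y\ge0$ and $+\infty$ elsewhere. The solution is the origin, and we start from $w^0=(0,1)$. For $\rho_1\le1$ the first iterate is
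\[
v^1=\frac{1-\rho_1}{2(\rho_1+\lambda)}\,(1,-1).
\]
The multiplier drives $y$ downward by about $1/\rho_1$, and the boundary of the half-plane deflects this motion into the direction $p$. Afterwards the constraint can only push $p$ outward, so $p^t\ge p^{t-1}\rho_t/(\rho_t+\lambda)$.

For example, let $\kappa=10^4$. The penalty $\rho_1=1$ gives $v^1=0$. The recommended constant penalty $\rho=0.01$ gives $p^1>49$, and every $v^t$ with $t\le392$ is farther from the solution than $w^0$ was.

This example does not yet prove Theorem~\ref{thm:first}. A very small later penalty can shrink $p$ quickly, and a clever output rule can locate the solution. To prevent the first, we replace $p$ by a chain whose multipliers store the displacement, so that every penalty merely mixes two large quantities. To prevent the second, we add a term to $g$ that is invisible as long as the iterates stay far from the solution.

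\section{Conclusion}
\label{sec:conclusion}

Standard ADMM with the best constant penalty has an accelerated contraction factor, but needs $(\frac12+o(1))\sqrt\kappa\ln\kappa$ iterations for an accuracy that FISTA reaches in $O(\sqrt\kappa)$. After a small first penalty, no choice of later penalties and no output rule removes the loss. Starting at $\rho_1=1/\gamma$ and decreasing the penalty avoids it.

The lower bounds concern Algorithm~\ref{algo:admm} in high dimension. They do not cover preconditioning, over-relaxation, momentum, or anchoring to the initial point. The absolute constants are not optimized. For variable penalties a factor of two remains between the lower and upper iteration counts, and we do not know which side is exact.

\appendix

\section{The Hard Instances}
\label{app:instance}

Multiplying both functions by $\gamma$ replaces $(\gamma,\lambda,\rho_t)$ by $(1,\lambda\gamma,\gamma\rho_t)$. Replacing each function $F$ by $s^2F(\cdot/s)$ multiplies distances by $s$ and errors by $s^2$, and leaves these parameters unchanged. We therefore assume $\gamma=1$ in Appendices A--D, and use any convenient $R$ in the lower bounds.

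Lines 5 and 6 of Algorithm~\ref{algo:admm} give $\alpha^t=-\nabla\phi(w^t)$. When $\phi$ is quadratic, restarts preserve this relation. The iteration can then be written as
\begin{align}
&v^t=\arg\min_v\Big[g(v)+\nabla\phi(w^{t-1})^\top v+\frac{\rho_t}{2}\|v-w^{t-1}\|^2\Big], \label{eq:vstep}\\
&\nabla\phi(w^t)-\nabla\phi(w^{t-1})+\rho_t(w^t-v^t)=0. \label{eq:wstep}
\end{align}

\subsection*{Construction}

Fix $\lambda\ge0$, $\mu_0>0$, $\nu\in(0,1]$ and $\omega\in[0,1]$. Put $\mu=\lambda+\mu_0$ and $q=(\sqrt{1+\nu}-\sqrt\nu)^2=e^{-2\,\mathrm{arsinh}\sqrt\nu}$. Then
\begin{equation}
e^{-2\sqrt\nu}\le q<1,\qquad q+q^{-1}=2+4\nu,\qquad \frac{1+q}{1-q}=\sqrt{\frac{1+\nu}{\nu}} . \label{eq:q}
\end{equation}
Let $N$ be the least integer with $q^{2(N-2T)}\le1/2$, so that $N=2T+O(\nu^{-1/2})$. Let $u\in\Real^N$ have positive entries $u_i$ proportional to $q^i$, normalized by $2\|u\|^2=1$.

The variable is $v=(z,\xi)$, where $z=(p,p',y)$ with $p,p'\in\Real^N$ and $y,\xi\in\Real$. Define
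\begin{align*}
\phi(v)&=\frac14\sum_{i=1}^{N-1}(p'_i-p_{i+1})^2+\frac12y^2, &
w^0&=(-\omega u,\ \omega u,\ 1,\ 0),\\
C&=\{v:\ p=p',\ \ y+u^\top(p+p')\ge0\}.
\end{align*}
The terms of $\phi$ involve disjoint variables, and the Hessian of each has norm one. So $\phi$ is $1$ smooth.

Let $I_C$ be the indicator function of $C$, and let the center $v^\circ$ be either $0$ or $w^0$. We first study ADMM with the auxiliary function
\[
\tilde g(v)=I_C(v)+\frac{\mu_0}{2}\|z\|^2+\frac\lambda2\|v-v^\circ\|^2 .
\]
The next lemma shows that the middle of the chain remains proportional to $u$, and that it obeys a scalar recursion.

\begin{lemma}
\label{lem:tail}
Run any ADMM scheme on $(\phi,\tilde g)$ from $w^0$. For $1\le t\le T$, the iterate $v^t$ has $\xi=0$ and
\[
p_i=p'_i=x_tu_i\qquad(t+1\le i\le N-t).
\]
The scalars $x_t$ satisfy, for some $f_t\ge0$,
\begin{align}
(\rho_t+\mu)x_t&=\rho_t(1+\nu)h_{t-1}+\nu(1-\rho_t)b_{t-1}+f_t, \label{eq:x}\\
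h_t&=x_t,\qquad b_t=\frac{b_{t-1}+\rho_tx_t}{1+\rho_t}. \label{eq:b}
\end{align}
A restart replaces $(h_t,b_t)$ by the corresponding convex combination of the pairs $(h_s,b_s)$, $1\le s\le t$. For the first step,
\begin{equation}
b_0=\omega\sqrt{\frac{1+\nu}{\nu}},\qquad(\rho_1+\mu)x_1=\nu b_0+f_1,\qquad f_1\ge\frac{1-\rho_1-\lambda}{2}. \label{eq:init}
\end{equation}
\end{lemma}

\noindent\emph{Proof.}
Equations \eqref{eq:vstep} and \eqref{eq:wstep} keep the coordinate $\xi$ at zero.

For a vector $w$, let $[w]_i$ denote the mean of its entries $p_i$ and $p'_i$. Both choices of center have $[v^\circ]_i=0$. Let $f_t\ge0$ be the Lagrange multiplier of the inequality defining $C$ in problem \eqref{eq:vstep}. The optimality condition for the common value $p_i=p_i'$ of $v^t$ is
\begin{equation}
(\rho_t+\mu)p_i=\rho_t[w^{t-1}]_i-[\nabla\phi(w^{t-1})]_i+f_tu_i\qquad(1\le i\le N). \label{eq:site}
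\end{equation}

Define $S_i(w)=p'_i+p_{i+1}$ and $d_i(w)=p'_i-p_{i+1}$. We prove by induction that
\begin{equation}
S_i(w^t)=h_t(u_i+u_{i+1}),\qquad d_i(w^t)=b_t(u_i-u_{i+1})\qquad(t+1\le i\le N-t-1). \label{eq:links}
\end{equation}
For $t=0$ this holds with $h_0=\omega(1-q)/(1+q)$ and $b_0=\omega(1+q)/(1-q)$.

Assume \eqref{eq:links} for $t-1$, and let $t+1\le i\le N-t$. By \eqref{eq:q} we have $u_{i-1}+u_{i+1}=(2+4\nu)u_i$. Evaluating $S$ and $d$ at $w^{t-1}$, we obtain
\begin{align*}
[w^{t-1}]_i&=\tfrac14(S_{i-1}-d_{i-1}+S_i+d_i)=\big((1+\nu)h_{t-1}-\nu b_{t-1}\big)u_i,\\
[\nabla\phi(w^{t-1})]_i&=\tfrac14(d_i-d_{i-1})=-\nu b_{t-1}u_i .
\end{align*}
Substitution in \eqref{eq:site} gives $p_i=x_tu_i$, with $x_t$ as in \eqref{eq:x}. Next, add and subtract the equations of \eqref{eq:wstep} for the coordinates $p'_i$ and $p_{i+1}$. This yields
\[
S_i(w^t)=S_i(v^t),\qquad(1+\rho_t)d_i(w^t)=d_i(w^{t-1})+\rho_td_i(v^t),
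\]
which proves \eqref{eq:links} for $t$ with the values \eqref{eq:b}. The index ranges in \eqref{eq:links} are nested, so a restart preserves this form.

It remains to check \eqref{eq:init}. Its first identity follows from \eqref{eq:q}, and its second from $[w^0]_i=0$. The optimality condition for the coordinate $y$ of $v^1$ is $(\rho_1+\mu)y=\rho_1-1+\lambda y^\circ+f_1$, where $y^\circ\in\{0,1\}$ is the corresponding entry of $v^\circ$. Combining it with \eqref{eq:site} and $v^1\in C$ gives
\[
0\le(\rho_1+\mu)(y+2u^\top p)\le\rho_1-1+\lambda+2f_1-2\sum_{i=1}^Nu_i[\nabla\phi(w^0)]_i .
\]
Since $2\sum_iu_i[\nabla\phi(w^0)]_i=\frac\omega2\sum_{i<N}(u_i-u_{i+1})(u_i+u_{i+1})\ge0$, the bound on $f_1$ follows. \hfill$\Box$

\medskip
The second lemma turns a lower bound on $x_t$ into a lower bound for every output.

\begin{lemma}
\label{lem:hide}
Suppose that every scheme in some class has $x_t\ge X>0$ for $1\le t\le T$, for both choices of center. Let $\eta=\mu_0X^2q^{2T}/4$. Then there are two instances with parameters $(1,\lambda,\sqrt3)$ such that every scheme in the class has error at least $\eta/2$ on one of them. The same holds for the regularized schemes of weight $\lambda$, on two instances with parameters $(1,0,\sqrt3)$.
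\end{lemma}

\noindent\emph{Proof.}
For $t\le T$,
\[
2\sum_{i=t+1}^{N-t}u_i^2=q^{2t}\,\frac{1-q^{2(N-2t)}}{1-q^{2N}}\ge\frac{q^{2T}}{2}.
\]
Hence every iterate $v^t=(z^t,0)$ of the auxiliary run satisfies $\frac{\mu_0}{2}\|z^t\|^2\ge\eta$.

Let $r=\min\{1,\sqrt{\eta/\lambda}\}$, with $r=1$ if $\lambda=0$. For $\sigma=\pm1$ define
\[
g_\sigma(v)=I_C(v)+\max\Big\{\frac{\mu_0}{2}\|z\|^2,\ \eta\Big(1-\frac{\sigma\xi}{r}\Big)\Big\}.
\]
The function $g_\sigma+\frac\lambda2\|\cdot-v^\circ\|^2$ is at least $\tilde g$ everywhere, and it equals $\tilde g$ at each $v^t$. So $v^t$ is still the unique minimizer in \eqref{eq:vstep} when this function replaces $\tilde g$, and the observed value is unchanged.

Fix the random bits of the scheme. By induction on $t$, its run is the auxiliary run for both signs. Its output $\hat v$ therefore does not depend on $\sigma$. Since $\phi\ge0$,
\begin{equation}
\frac12\sum_{\sigma=\pm1}(\phi+g_\sigma)(\hat v)\ge\frac12\sum_{\sigma=\pm1}\eta\Big(1-\frac{\sigma\hat\xi}{r}\Big)=\eta . \label{eq:avg}
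\end{equation}
This inequality is preserved by taking expectations.

For the first claim, take $v^\circ=0$ and $g=g_\sigma+\frac\lambda2\|\cdot\|^2$. At $(z,\xi)=(0,\sigma r)$ the objective equals $\lambda r^2/2\le\eta/2$. By \eqref{eq:avg}, the error is at least $\eta/2$ for one of the signs. There is a minimizer with $z=0$ and $|\xi|\le r$, and its squared distance to $w^0$ is at most $\omega^2+1+r^2\le3$.

For the second claim, take $v^\circ=w^0$ and $g=g_\sigma$. The point $(0,\sigma r)$ is a minimizer of $\phi+g_\sigma$ with value zero, and \eqref{eq:avg} applies again. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:first} and Lemma~\ref{lem:large}}

\paragraph{Theorem~\ref{thm:first}.}
In Appendix~\ref{app:instance}, choose
\[
\nu=\mu=\Big(\sqrt\lambda+\frac1{4T}\Big)^2,\qquad X=\frac1{4\brho},\qquad\omega=X\sqrt{\frac{\nu}{1+\nu}} .
\]
Then $\mu_0=\mu-\lambda\ge1/(16T^2)$ and $b_0=X$. The assumption on $\brho$ gives $\sqrt\nu\le5\brho/4$, so $\nu\le1$ and $\omega\le1$. Also $\nu^{-1/2}\le4T$, so $N=O(T)$.

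We claim that $h_t\ge b_t\ge X$ and $x_t\ge X$ for all $t\ge1$. Since $\rho_1+\lambda\le1/2$, \eqref{eq:init} gives $f_1\ge1/4\ge\rho_1b_0$. Therefore
\[
(\rho_1+\mu)(x_1-b_0)=f_1-\rho_1b_0\ge0 .
\]
For $t\ge2$, because $\nu=\mu$, equation \eqref{eq:x} can be rewritten as
\[
(\rho_t+\mu)(x_t-b_{t-1})=\rho_t(1+\mu)(h_{t-1}-b_{t-1})+f_t .
\]
By the induction hypothesis the right side is nonnegative, whatever the value of $\rho_t$. In both cases $x_t\ge b_{t-1}\ge X$. By \eqref{eq:b}, $b_t$ then lies between $b_{t-1}$ and $x_t=h_t$. The set $\{(h,b):h\ge b\ge X\}$ is convex, so restarts preserve it. This proves the claim.

By \eqref{eq:q}, $q^{2T}\ge e^{-1}e^{-4T\sqrt\lambda}$. Lemma~\ref{lem:hide}, with $R^2=3$, now gives error at least
\[
\frac\eta2\ge\frac{e^{-4T\sqrt\lambda}}{2048\,e\,\brho^2T^2}=\frac{R^2e^{-4T\sqrt\lambda}}{6144\,e\,\brho^2T^2}\ge\epsilon_T
\]
in both parts of the theorem. \hfill$\Box$

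\paragraph{Lemma~\ref{lem:large}.}
Let $v=(p,\xi)\in\Real^2$, $\phi=0$, $w^0=0$ and $s=\frac12\max\{\rho_-/T,\lambda\}$. Define
\[
g_\sigma(v)=\max\{0,\ s(1-p),\ \tfrac s2(1-\sigma\xi)\}.
\]
This function vanishes at $(1,\sigma)$, so we take $R^2=2$.

On the auxiliary function $s(1-p)+\frac\lambda2\|v\|^2$, ADMM gives $\alpha^t=0$, $w^t=v^t$, $\xi^t=0$ and
\[
p^t=\frac{\rho_tp^{t-1}+s}{\rho_t+\lambda}.
\]
If $s=\rho_-/(2T)$, then $p^t\le t/(2T)$. If $s=\lambda/2$, then $p^t\le1/2$. Both bounds survive restarts. Thus $g_\sigma(v^t)=s(1-p^t)$ for all $t\le T$.

As in Lemma~\ref{lem:hide}, the runs on $g_\sigma+\frac\lambda2\|\cdot\|^2$ coincide for the two signs. The mean of $g_\sigma(\hat v)$ over $\sigma$ is at least $s/2=(R^2/8)\max\{\rho_-/T,\lambda\}$. This proves the claim for regularized schemes. The function $g_\sigma+\frac\lambda2\|\cdot\|^2$ has minimum at most $\lambda R^2/2$ and a minimizer of norm at most $R$, which proves the other claim. \hfill$\Box$

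\section{Proof of Theorem~\ref{thm:const}}

If $\rho\ge16\lambda T$, then Lemma~\ref{lem:large} gives error at least $\frac32\lambda R^2$. Assume from now on that $\rho<16\lambda T$. Since $T\le\kappa/64$, we have $\rho\le1/4$ and $\lambda\le1/64$.

In Appendix~\ref{app:instance}, choose $\mu_0=\nu=1/T^2$ and $\omega=1$. Because $M=T\sqrt\lambda\ge1$,
\[
\mu\le2\lambda,\qquad T\sqrt\mu=\sqrt{M^2+1}\le M+\tfrac12,\qquad b_0\ge T,\qquad q^{2T}\ge e^{-4}.
\]
By \eqref{eq:init},
\[
x_1\ge\frac{1}{4(\rho+\mu)}\ge X_1:=\frac1{72\lambda T}.
\]
Let $\vartheta=\min\{\rho,\mu/\rho\}\le\sqrt\mu$. We claim that for all $t\ge1$,
\begin{equation}
x_t,\,h_t\ge X_1(1+\vartheta)^{1-t},\qquad b_t\ge b_0(1+\rho)^{-t}. \label{eq:decay}
\end{equation}
These lower bounds decrease with $t$, so restarts preserve them. The bound on $b_t$ follows from \eqref{eq:b} once $x_t\ge0$ is known. It thus suffices to bound $x_t$ for $t\ge2$. By \eqref{eq:x},
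\[
(\rho+\mu)x_t\ge\rho h_{t-1}+\nu(1-\rho)b_{t-1}.
\]
If $\vartheta=\mu/\rho$, dropping the last term gives $x_t\ge h_{t-1}/(1+\vartheta)$, as required. If $\vartheta=\rho$, we use
\[
\nu(1-\rho)b_0\ge\frac{3}{4T}\ge\frac1{36T}\ge\mu X_1
\]
to obtain
\[
(\rho+\mu)x_t\ge(1+\rho)^{1-t}\big[\rho(1+\rho)X_1+\mu X_1\big]\ge(\rho+\mu)X_1(1+\rho)^{1-t}.
\]
This proves \eqref{eq:decay}.

Consequently $x_t\ge X:=X_1e^{-M-1/2}$ for $t\le T$. Lemma~\ref{lem:hide}, with $R^2=3$, gives error at least
\[
\frac\eta2\ge\frac{e^{-2M-5}}{8\cdot72^2\lambda^2T^4}=\frac{R^2e^{-2M}}{24\cdot72^2\,e^5M^4}\ge\frac{R^2e^{-2M}}{2\cdot10^7M^4}.
\]
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:upper}}

Write $a_t=-\alpha^t=\nabla\phi(w^t)$ and $a_*=\nabla\phi(v_*)$. For $v\in\mathrm{dom}\,g$ and $a\in\mathrm{dom}\,\phi^*$, define
\[
r_t(v,a)=\phi^*(a_t)+g(v^t)-\phi^*(a)-g(v)-a_t^\top v+a^\top v^t .
\]
We first rederive the one-step inequality of \cite{TZ}. The updates imply
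\[
w^t\in\partial\phi^*(a_t),\qquad -a_t+\rho_t(w^{t-1}-w^t)\in\partial g(v^t),\qquad w^t-v^t=\tau_t(a_{t-1}-a_t).
\]
Since $\phi^*$ is $1$ strongly convex and $g$ is $\lambda$ strongly convex,
\[
r_t(v,a)\le\rho_t(w^{t-1}-w^t)^\top(v^t-v)+\tau_t(a_{t-1}-a_t)^\top(a_t-a)-\frac\lambda2\|v^t-v\|^2-\frac12\|a_t-a\|^2 .
\]
Expand the two inner products as differences of squares. The terms $\rho_t\|w^t-v^t\|^2$ and $\tau_t\|a_t-a_{t-1}\|^2$ cancel, and we get
\begin{align}
2\tau_tr_t(v,a)\le\ &\|w^{t-1}-v\|^2-\|w^t-v\|^2+\tau_t^2\big(\|a_{t-1}-a\|^2-\|a_t-a\|^2\big)\nonumber\\
&-\|w^{t-1}-v^t\|^2-\lambda\tau_t\|v^t-v\|^2-\tau_t\|a_t-a\|^2 . \label{eq:onestep}
\end{align}

Strong convexity also gives $2r_t(v_*,a_*)\ge\lambda\|v^t-v_*\|^2+\|a_t-a_*\|^2$. Insert this into \eqref{eq:onestep}, and use the inequality $\|e\|^2+\beta\|e'\|^2\ge\frac{\beta}{1+\beta}\|e+e'\|^2$ with $\beta=2\lambda\tau_t$. We obtain
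\begin{equation}
\|w^t-v_*\|^2+(\tau_t^2+2\tau_t)\|a_t-a_*\|^2\le\frac{\|w^{t-1}-v_*\|^2}{1+2\lambda\tau_t}+\tau_t^2\|a_{t-1}-a_*\|^2 . \label{eq:contract}
\end{equation}

Let $E_t=\|w^t-v_*\|^2+\tau_{t+1}^2\|a_t-a_*\|^2$. Smoothness gives $E_0\le(1+\tau_1^2)R^2$. Since $\tau_{t+1}^2\le\tau_t^2+2\tau_t$, \eqref{eq:contract} shows that $E_t$ is nonincreasing.

For $t>\lceil2\btau\rceil$ we have $\tau_t=\btau$. Then \eqref{eq:contract} shows that
\[
\|w^t-v_*\|^2+(1+2\theta)\btau^2\|a_t-a_*\|^2
\]
decreases by at least the factor $1+2\theta$ at each step. This quantity lies between $E_t$ and $(1+2\theta)E_t$. With $m=\lceil2\btau\rceil+n$, we conclude that
\begin{equation}
E_m\le(1+\tau_1^2)R^2(1+2\theta)^{1-n}. \label{eq:Em}
\end{equation}

Now sum \eqref{eq:onestep} over $m<t\le T$ and apply Jensen's inequality. With $\bar a=-\bar\alpha$ and $a=\nabla\phi(\bar v)$, this gives
\begin{align}
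2\btau\lceil3\btau\rceil\big[P(\bar v)+\phi^*(\bar a)-g(v)-\bar a^\top v\big]
&\le\|w^m-v\|^2+\btau^2\|a_m-a\|^2\nonumber\\
&\le2E_m+2\|v-v_*\|^2+4\btau^2\big(P(\bar v)-P(v_*)\big). \label{eq:average}
\end{align}
The last step uses $\|a-a_*\|^2\le2(P(\bar v)-P(v_*))$, which follows from the smoothness of $\phi$ and the optimality of $v_*$.

For $v=v_*$, the bracket in \eqref{eq:average} is at least $P(\bar v)-P(v_*)$. Rearranging gives $P(\bar v)-P(v_*)\le E_m/\btau^2$.

If $\btau^2=1/\lambda$, take $v=\nabla g^*(\bar\alpha)$ instead. The bracket then equals $P(\bar v)-D(\bar\alpha)$. Since $g^*$ is $1/\lambda$ smooth, $\|v-v_*\|^2\le2\btau^2(P(v_*)-D(\bar\alpha))$. Rearranging gives $P(\bar v)-D(\bar\alpha)\le E_m/\btau^2$. Both claims now follow from \eqref{eq:Em}. \hfill$\Box$

\section{Proof of the Corollaries}

\paragraph{Corollary~\ref{cor:first}.}
Let $M=T/\sqrt\kappa$, so that $1\le M\le\Lambda/2-\ln\Lambda-4$. Theorem~\ref{thm:first}(a) applies and gives error at least
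\[
\frac{\epsilon\,e^{2\Lambda-4M}}{20000M^2}\ge\frac{\epsilon\,e^{16}\Lambda^4}{20000M^2}>\epsilon .
\]
For the upper bound, apply Theorem~\ref{thm:upper} with $\tau_1=1/(\gamma\brho)$ and $\btau=\sqrt\kappa$. Then $1/\ln(1+2\theta)\le\sqrt\kappa/2+1$, so it suffices to take $n=1+\lceil(\sqrt\kappa/2+1)(2\Lambda+\ln2)\rceil$. This gives $T\le(\sqrt\kappa+2)(\Lambda+6)$.

\paragraph{Corollary~\ref{cor:const}.}
For the upper bound, use Corollary~\ref{cor:first} with $\gamma\brho=\kappa^{-1/2}$ and $\epsilon=\lambda R^2$. The resulting schedule is constant. For the lower bound, let
\[
T=\big\lfloor\tfrac12\sqrt\kappa\,(\ln\kappa-4\ln\ln\kappa-15)\big\rfloor .
\]
For large $\kappa$, Theorem~\ref{thm:const} applies, and $e^{-2M}/M^4\ge16e^{15}/\kappa>2\cdot10^7/\kappa$. So the error exceeds $\lambda R^2$.

\paragraph{Corollary~\ref{cor:range}.}
Let $M=T/\sqrt\kappa$. The assumptions force $\Lambda\ge10$ and $1\le M\le\Lambda/2$. If $\rho_-\ge16\lambda T$, then Lemma~\ref{lem:large} gives error above $\lambda R^2$.

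Otherwise $\rho_1\le\brho:=16K\lambda T$. Here $\gamma\brho=16Me^{-\Lambda}$ lies in $[\kappa^{-1/2},1/4]$. Theorem~\ref{thm:first}(a) gives error at least
\[
\frac{\lambda R^2e^{2\Lambda-4M}}{20000\cdot256\,M^4}\ge\frac{e^{16}}{20000\cdot256}\,\lambda R^2>\lambda R^2 .
\]
The upper bound is Corollary~\ref{cor:first} with $\gamma\brho=K/\sqrt\kappa$ and $\epsilon=\lambda R^2$.

\paragraph{Corollary~\ref{cor:reg}.}
Let $T=\lfloor\Lambda\sqrt{\kappa_\epsilon}/6\rfloor$ and $M=T/\sqrt{\kappa_\epsilon}$. For large $\Lambda$ we have $1\le M\le\Lambda/6$. If $\max\{\rho_-/T,\lambda\}>8\epsilon/R^2$, then Lemma~\ref{lem:large} gives error above $\epsilon$.

Otherwise $\lambda\gamma\le8/\kappa_\epsilon$ and $\rho_1\le\brho$, where $\gamma\brho=8KT/\kappa_\epsilon=8Me^{-\Lambda}$. This value is at least $\max\{\sqrt{\lambda\gamma},1/T\}$, and it is at most $1/4$ for large $\Lambda$. Theorem~\ref{thm:first}(b) gives error at least
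\[
\frac{\epsilon\,e^{2\Lambda-4\sqrt8\,M}}{20000\cdot64\,M^4}.
\]
Since $4\sqrt8/6<2$, this exceeds $\epsilon$ when $\Lambda$ is large enough. \hfill$\Box$

\end{document}
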